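# Geometric Aggregation in High Dimension Beyond the Consistent-Hashing Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points in Euclidean space and a radius $r$, geometric aggregation computes, for every point, a composable statistic of a set sandwiched between its balls of radii $r$ and $O(\Gamma r)$. Czumaj et al. [ICALP'24] introduced this primitive for fully-scalable Massively Parallel Computation (MPC). They implemented it in total space $n^{1+O(1/\Gamma)}$ using consistent hashing, whose parameters cannot be improved. Locality-sensitive hashing has the better exponent $1/\Gamma^2$, but it counts neighbors repeatedly, so it does not give exact counts, signed sums or linear sketches.

We obtain the better exponent for every composable statistic. With local memory $n^\sigma$, our algorithm takes $O_\sigma(1)$ rounds and total space $n^{1+O_\sigma(1/\Gamma^2)}$. It rests on a structural theorem: one data-oblivious random partition of $\mathbb R^d$, with cells of diameter $\Gamma r$, contracts the $r$-near-neighbor graph of any $n$ points to $O(n)\cdot e^{O(d/\Gamma^2)}$ edges in expectation. This exponent is optimal for data-oblivious partitions. We also derive a sequential aggregation algorithm, and pair decompositions of near-linear size with separation $1/O(\sqrt{\log n})$ in any dimension.

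## 1 Introduction

Algorithms for large point sets often need a summary of what lies around each point, such as the number of its neighbors, their total weight, or a sketch of them. Czumaj, Gao, Jiang, Krauthgamer and Veselý [CGJ+24] isolated this task as *geometric aggregation*. The input is a multiset $P\subset\mathbb R^d$ of $n$ points, a radius $r$, and a function $f$ that is *composable*, meaning that its value on a disjoint union can be computed from its values on the parts. The output is $f(A_P(p,r))$ for every $p\in P$, for some sets satisfying
$$B_P(p,r)\subseteq A_P(p,r)\subseteq B_P(p,O(\Gamma)\,r).\tag{1}$$
Here $B_P(p,r)$ consists of the points of $P$ within distance $r$ of $p$, and $\Gamma\ge1$ is the *gap*.

Their setting is the MPC model. Machines with $s$ words of memory work in synchronous rounds, and each exchanges at most $s$ words per round. An algorithm is *fully scalable* if it allows $s=n^\sigma\operatorname{poly}(d)$ for every fixed $\sigma>0$. They solve aggregation in $O(\log_s n)$ rounds and total space about $n^{1+O(1/\Gamma)}$. The primitive underlies their facility-location and clustering algorithms, as well as later work [CJJ+26, OS26].

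The exponent $1/\Gamma$ comes from *consistent hashing* [CFJ+22]. This is a partition of $\mathbb R^d$ into cells of diameter $\Gamma r$ such that every set of diameter $r$ meets at most $e^{O(d/\Gamma)}\operatorname{poly}(d)$ cells. After reducing the dimension to $O(\log n)$, one summarizes each cell and lets each point combine the cells around it. No better partition exists, since $e^{\Omega(d/\Gamma)}$ is necessary [Fil24].

As [CGJ+24, Section 3.1] observes, locality-sensitive hashing (LSH) solves the special case of neighbor search with exponent $1/\Gamma^2$. But two nearby points collide in an uncontrolled number of LSH tables. This is harmless for a minimum, and hence for approximate counts, which can be estimated from minima of random labels. It ruins an exact count, a signed sum or a parity. We therefore ask:

> *Does counting every neighbor exactly once force the exponent $1/\Gamma$?*

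### 1.1 Our Results

The answer is no.

**Theorem 1.1** (Simplified version; see Theorem 4.1). *Fix $\sigma\in(0,1)$. For every $\Gamma\ge1$ and every composable $f$, a randomized MPC algorithm with local memory $n^\sigma\operatorname{poly}(d)$ solves geometric aggregation with high probability, in $O_\sigma(1)$ rounds and total space $n^{1+O_\sigma(1/\Gamma^2)}\operatorname{poly}(d\log n)$.*

Thus total space $n^{1+\varepsilon}$ gives gap $O_\sigma(1/\sqrt\varepsilon)$ instead of $O(1/\varepsilon)$. Near-linear total space gives gap $O(\sqrt{\log n})$ instead of $O(\log n/\log\log n)$.

The improvement comes from asking less of the partition. If all points of a cell share one answer, then the work is governed by the number of *pairs of cells* joined by nearby data points. We determine the best exponent for this quantity.

**Theorem 1.2** (Simplified version; see Theorem 3.1). *There is a random partition of $\mathbb R^d$ into cells of diameter at most $\Gamma r$ such that, for every $n$-point set, the expected number of pairs of cells joined by data points at distance at most $r$ is $O(n)\cdot e^{O(d/\Gamma^2)}$. No data-oblivious partition achieves exponent $o(d/\Gamma^2)$.*

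By dimension reduction, every $n$-point Euclidean set has a partition of diameter $O(\Gamma r)$ that contracts its $r$-near-neighbor graph to $O(n^{1+1/\Gamma^2})$ edges. At diameter $O(r\sqrt{\log n})$, only $O(n)$ edges remain.

**Beyond MPC.** Sequentially, aggregation takes time $n^{1+O(\log(2\Gamma)/\Gamma^2)+o(1)}$ after dimension reduction (Theorem 5.1). We also show that every Euclidean set of polynomial aspect ratio has a pair decomposition, in the sense of Callahan and Kosaraju [CK95], with separation $1/O(\Gamma)$ and $n^{1+O(1/\Gamma^2)}\operatorname{polylog}n$ pairs (Theorem 5.2).

**Remark 1.3.**

(a) The constant in $O_\sigma(1/\Gamma^2)$ is $O(\log(2/\sigma))$. It is also $O(\log(2\Gamma))$, even with local memory $\operatorname{poly}(d\log n)$. We do not know whether this logarithm can be removed.

(b) Our algorithm is randomized. That of [CGJ+24] is deterministic apart from dimension reduction.

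(c) Our lower bound concerns data-oblivious partitions, not arbitrary MPC algorithms.

(d) Constants are not optimized, so the improvement is asymptotic in $\Gamma$.

### 1.2 Technical Overview

**Few pairs of cells.** We use ordinary random carving by unit balls, with $r\approx1/\Gamma$. A ball of radius $r$ does meet $e^{\Theta(dr)}$ cells, but it takes very many data points to occupy them. We prove that a fixed set of $m$ points in a ball of radius $\ell$ occupies only about $m^{1/4}e^{O(d\ell^2)}$ cells. Joining *all* pairs of these cells costs $m^{1/2}e^{O(d\ell^2)}$, which is sublinear in $m$.

We then grow a ball in steps of $r$ until its points can pay for joining all cells of the next ball, at a price of $e^{O(dr^2)}$ each. While they cannot, the logarithm of the ball's size roughly doubles at each step and outgrows the quadratic term $d\ell^2$. Since $P$ is finite, the growth must stop.

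**Finding the pairs.** Ball growing is sequential and needs exact neighborhoods, so the algorithm instead refines $P$ by a short sequence of LSH functions. If a bucket is large relative to its radius, we can afford to join all of its cells. If it is not, we show that its size is typically below the fourth root of its parent's size. After $O(\log(2/\sigma))$ such steps the bucket fits in one machine, which lists its relevant pairs of cells by brute force. Theorem 1.2, applied inside the bucket, bounds the length of this list.

LSH may find the same pair of cells many times. We discard these duplicates before evaluating $f$, so no point is counted twice.

### 1.3 Related Work

**Consistent hashing and range searching.** Later constructions of consistent hashing have fast evaluation with exponent $d/\Gamma^{2/3}$ [FJL+25, BCF+25], or replace $d$ by the doubling dimension while keeping the dependence $1/\Gamma$ [BFO+26]. Arya, Malamatos and Mount [AMM06] studied the cost of forbidding double counting in fixed dimension. Kalavas and Psarros [KaP26] study high-dimensional range counting with gap $1+\varepsilon$.

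**Sparse contractions.** In general metrics, Awerbuch's ball growing [Awe85] gives a contraction with $n^{1+O(1/\Gamma)}$ edges. We adapt his argument with a different stopping rule. The Euclidean spanners of Har-Peled, Indyk and Sidiropoulos [HIS13] have exponent $1/\Gamma^2$, but use overlapping clusters. Krauthgamer and Petruschka [KrP26, Appendix A] build a sparse three-hop spanner of the full Hamming cube. There, as here, the decrease in the number of cells pays for their degrees.

**Borrowed tools.** Ball carving is due to Charikar et al. [CCG+98], and its grid version to Andoni and Indyk [AI06]. Treating dense clusters separately during recursive hashing is familiar from [AR15, CPS18]. Carving blocks of coordinates to save time appears in [KPP26]. Our lower bound adapts the hypercube argument of Motwani, Naor and Panigrahy [MNP07].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for the closed ball. Elements of multisets have distinct identifiers, and sizes count multiplicity. High probability means $1-1/\operatorname{poly}(n)$, and $\log_s n$ is understood to be at least $1$.

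The *cells* of a map $\varphi$ are its nonempty preimages. For finite $P$, let
$$E_\varphi(P,r):=\{(\varphi(p),\varphi(q)):\ p,q\in P,\ \|p-q\|\le r\}.$$

**Definition 2.1.** A random map $\varphi$ on $\mathbb R^d$ is *$(\Gamma,\Lambda)$-pair-consistent* with diameter bound $\ell$ if all its cells have diameter at most $\ell$, and $\mathbb E|E_\varphi(P,\ell/\Gamma)|\le\Lambda|P|$ for every finite $P\subset\mathbb R^d$.

The value of $\ell$ is immaterial, by scaling.

**Fact 2.2** (Dimension reduction [JL84, Ach03]). *A suitably scaled random sign matrix with $\Theta(\log n)$ rows multiplies every distance among $n$ given points by a factor in $[1/2,1]$, with high probability.*

**Fact 2.3** (MPC subroutines [GSZ11]). *Sorting and prefix sums on $\operatorname{poly}(n)$ short records take $O(\log_s n)$ rounds and linear total space. So do broadcasting a value and evaluating a composable function, simultaneously within all groups of records that share a key.*

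The second part follows by using a tree of machines for each sorted group; see [CGJ+24, Section 3].

## 3 Pair-Consistent Hashing

**Theorem 3.1.** *For all $d\ge1$ and $\Gamma\ge1$, there is a $(\Gamma,\Lambda)$-pair-consistent hash on $\mathbb R^d$ with $\Lambda=2^{12}e^{384d/\Gamma^2}$. Every $(\Gamma,\Lambda)$-pair-consistent hash on $\mathbb R^d$ has $\Lambda\ge\frac18e^{d/(256\Gamma^2)}$.*

The upper bound and the algorithms use the following properties.

**Definition 3.2.** For $K\ge3$, a random map $\varphi$ on $\mathbb R^d$ is *$K$-regular* if:

- **(H1)** Every cell has diameter at most $2$.
- **(H2)** Every finite $X$ contained in a ball of radius $\ell$ satisfies $\mathbb E|\varphi(X)|^2\le K|X|^{1/2}e^{16d\ell^2}$.
- **(H3)** Two points at distance $\ell$ share a cell with probability at most $Ke^{-d\ell^2/8}$. If $\ell\le1/8$, this probability is at least $K^{-1}e^{-2d\ell^2}$.

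**Proof plan for Theorem 3.1.** Section 3.1 shows that ball carving is $2^{12}$-regular. Section 3.2 derives pair consistency from (H2), and Section 3.3 proves the lower bound.

### 3.1 Ball Carving

A *grid* with shift $v$ is the family of disjoint unit balls centered at $v+4\mathbb Z^d$. Let $\nu:=\operatorname{vol}B(0,1)/4^d\le1/2$ and $N:=\lfloor1/(2\nu)\rfloor$, so that $1/4\le N\nu\le1/2$.

A *batch* consists of the $N$ grids with shifts $a+ib$, for $i=1,\dots,N$, where $a,b$ are independent and uniform in the torus $\mathbb R^d/4\mathbb Z^d$. These shifts are uniform and pairwise independent, because multiplication by a nonzero integer preserves the uniform measure on the torus.

Draw an infinite sequence of independent batches, and let $\varphi(x)$ be the first ball that contains $x$. Almost surely the shifts are dense, so $\varphi$ is defined everywhere. Property (H1) is immediate, and the next lemma gives (H3).

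**Lemma 3.3** (Collisions). *A batch covers any given point with probability at least $1/8$. If $\|x-y\|=\ell$, then $\Pr[\varphi(x)=\varphi(y)]\le4e^{-d\ell^2/8}$. For $\ell\le1/4$, this probability is at least $\frac1{32}e^{-2d\ell^2}$.*

*Proof.* Let $I:=\operatorname{vol}(B(x,1)\cap B(y,1))/\operatorname{vol}B(0,1)$. Consider the event that one ball of the $i$-th grid of a batch contains both points, while no earlier grid of the batch covers either. By pairwise independence, it has probability at least $I\nu(1-2(i-1)\nu)$. These events are disjoint, and their probabilities sum to at least
$$IN\nu\,(1-(N-1)\nu)\ge I/8.$$
Taking $x=y$ proves the first claim. In general we get
$$I/8\le\Pr[\varphi(x)=\varphi(y)]\le\sum_{j\ge1}(7/8)^{j-1}N\nu I\le4I.$$

The intersection of the two balls is empty or lies in a ball of radius $\sqrt{1-\ell^2/4}$. Hence $I\le e^{-d\ell^2/8}$.

Now let $\ell\le1/4$. A uniform $u\in B(0,1)$ has $\mathbb Eu_1^2\le1/d$. So the slab $\{u\in B(0,1):0\le u_1\le2/\sqrt d\}$ has relative volume at least $3/8$. Put $\eta:=2\ell/\sqrt d+\ell^2/4<0.52$. The map $u\mapsto\sqrt{1-\eta}\,u+(\ell/2)e_1$ sends the slab into the cap $\{u\in B(0,1):u_1\ge\ell/2\}$. The intersection consists of two such caps, so
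$$I\ge\tfrac34(1-\eta)^{d/2}\ge\tfrac34e^{-\eta d}\ge\tfrac34e^{-1-5d\ell^2/4}\ge\tfrac14e^{-2d\ell^2}.\qquad\blacksquare$$

We prove (H2) in a weighted form, which Section 5 will iterate. For a labeling $\psi$ of a finite multiset $X$ and weights $w:X\to\mathbb R_{\ge0}$, define
$$S_\psi(w):=\sum_u\Big(\sum_{x:\,\psi(x)=u}w(x)\Big)^{1/4}.$$

**Lemma 3.4** (Occupied cells). *Fix $X\subset\mathbb R^d$, $\psi$ and $w$ as above, and a point $o\in\mathbb R^d$. Let $w'(x):=w(x)e^{32d\|x-o\|^2}$. Then ball carving satisfies*
$$\big(\mathbb E\,S_{(\psi,\varphi)}(w)^2\big)^{1/2}\le64\,S_\psi(w').$$

Take $\psi$ constant and $w\equiv1$. Since $|\varphi(X)|\le S_\varphi(1)$, the lemma gives (H2) with $K=2^{12}$.

*Proof.* By Minkowski's inequality we may treat each cell of $\psi$ separately, so assume $\psi$ is constant. Translate so that $o=0$, and set
$$W:=\sum_{x\in X}w'(x),\qquad F(z):=\Big(\sum_{x\in X\cap B(z,1)}w(x)\Big)^{1/4}\le W^{1/4}.$$
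For a grid with a uniform shift, let $Z$ be the sum of $F$ over its centers.

*The mean of $Z$.* Write $z=\rho\omega$ with $\rho>1$ and $\|\omega\|=1$. If $x\in B(z,1)$, then $\langle\omega,x\rangle\ge\rho-1\ge\ln\rho$. Therefore
$$F(\rho\omega)^4\le\rho^{-8d}\sum_xw(x)e^{8d\langle\omega,x\rangle}.$$
A uniform unit vector $\omega$ satisfies $\mathbb Ee^{\langle\omega,y\rangle}\le e^{\|y\|^2/(2d)}$, because the odd moments of $\omega_1$ vanish and $\mathbb E\omega_1^{2k}\le(2k-1)!!/d^k$. Jensen's inequality now gives $\mathbb E_\omega F(\rho\omega)\le\rho^{-2d}W^{1/4}$. In polar coordinates,
$$\mathbb EZ=4^{-d}\int F\le\nu W^{1/4}\Big(1+d\int_1^\infty\rho^{-d-1}\,\mathrm d\rho\Big)=2\nu W^{1/4}.$$

*The maximum of $Z$.* If $\|z\|\ge1$, every $x\in B(z,1)$ has norm at least $\|z\|-1$. Thus $F(z)\le W^{1/4}e^{-8d(\|z\|-1)^2}$. Write the centers as $z_0+4k$, with $\|z_0\|_\infty\le2$ and $k\in\mathbb Z^d$. For $k\ne0$ we have $\|z_0+4k\|\ge2\|k\|\ge\|k\|+1$. Hence, for every shift,
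$$Z\le W^{1/4}\sum_{k\in\mathbb Z^d}e^{-8d\|k\|^2}\le W^{1/4}(1+3e^{-8d})^d\le2W^{1/4}.$$

*Putting it together.* Let $Y$ be the sum of $F$ over all centers in a batch. Pairwise independence and the two bounds on $Z$ give
$$\mathbb EY^2\le(N\,\mathbb EZ)^2+N\,\mathbb EZ^2\le3W^{1/2}.$$
Define $Y_j$ and $W_j$ in the same way for batch $j$, using only the points that earlier batches left uncovered. Then $S_\varphi(w)\le\sum_jY_j$, and $\mathbb EW_j\le(7/8)^{j-1}W$ by Lemma 3.3. Conditioning on the earlier batches and applying Jensen's inequality gives $\mathbb EY_j^2\le3\big((7/8)^{j-1}W\big)^{1/2}$. By Minkowski's inequality,
$$\big(\mathbb ES_\varphi(w)^2\big)^{1/2}\le\frac{\sqrt3\,W^{1/4}}{1-(7/8)^{1/4}}\le32\sqrt3\,W^{1/4}\le64W^{1/4}.\qquad\blacksquare$$

### 3.2 Counting Pairs of Cells

**Lemma 3.5.** *If $\varphi$ satisfies (H2) for all subsets of a finite multiset $P$, then $\mathbb E|E_\varphi(P,r)|\le Ke^{96dr^2}|P|$ for every $r>0$.*

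*Proof.* Let $a:=16dr^2$. We build a cover of $P$ that does not depend on $\varphi$. Start with $Q=P$. While $Q$ is nonempty, pick $o\in Q$ and let $b_j:=|B_Q(o,jr)|$. We claim that some integer $j\ge0$ satisfies
$$b_{j+1}^{1/2}\,e^{a(j+1)^2}\le e^{6a}\,b_j.\tag{2}$$
Otherwise, for every $j\ge0$,
$$\tfrac12\ln b_{j+1}-\ln b_j>a\big(6-(j+1)^2\big).$$
Multiply by $2^{-j}$ and sum over $j$. Since $1\le b_j\le|P|$, the left side telescopes to $-\ln b_0\le0$. The right side sums to $0$, because $\sum_j2^{-j}=2$ and $\sum_j(j+1)^22^{-j}=12$. This contradiction proves the claim.

For such a $j$, add $X:=B_Q(o,(j+1)r)$ to the cover and delete $B_Q(o,jr)$ from $Q$. By (H2) and (2), $\mathbb E|\varphi(X)|^2$ is at most $Ke^{6a}$ times the number of deleted points. Summing over the cover gives $\sum_X\mathbb E|\varphi(X)|^2\le Ke^{6a}|P|$.

Finally, let $p,q\in P$ be at distance at most $r$. At the first step that deletes either of them, both belong to $X$. Thus $E_\varphi(P,r)\subseteq\bigcup_X\varphi(X)\times\varphi(X)$. ∎

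Ball carving with $r=2/\Gamma$ now gives the upper bound in Theorem 3.1.

### 3.3 The Lower Bound

We use the small-set expansion theorem [OD14, Section 9.5]. If $C\subseteq\{0,1\}^d$ has density $\alpha$, and $x,y$ are uniform and $\rho$-correlated with $0\le\rho\le1$, then $\Pr[x,y\in C]\le\alpha^{2/(1+\rho)}$.

Let $\varphi$ be $(\Gamma,\Lambda)$-pair-consistent with diameter bound $\sqrt d/2$, and let $r:=\sqrt d/(2\Gamma)$. Each cell meets $\{0,1\}^d$ inside a Hamming ball of radius $d/4$. By Hoeffding's inequality, it has density at most $e^{-d/8}$.

Put $\eta:=1/(32\Gamma^2)$, $\delta:=e^{-\eta d/8}$ and $m:=\lceil1/(2\delta)\rceil$. Draw a uniform $x\in\{0,1\}^d$. Obtain $p_1,\dots,p_m$ independently from $x$ by flipping each bit with probability $\eta$. Any two of them have correlation $\rho=(1-2\eta)^2$, and $(1-\rho)/(1+\rho)\ge\eta$. Summing the expansion bound over the cells shows that they collide with probability at most $\delta$.

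Let $P$ consist of those $p_i$ with at most $r^2/2$ flipped bits. The expected number of flips is $r^2/8$, so each $p_i$ is kept with probability at least $3/4$. The number of occupied cells is at least the number of kept points minus the number of colliding pairs. Therefore
$$\mathbb E|\varphi(P)|\ge\tfrac34m-\tbinom m2\delta\ge m/2.$$
All distances in $P$ are at most $r$, so $|E_\varphi(P,r)|=|\varphi(P)|^2$. Since $P$ is independent of $\varphi$, we get $\Lambda m\ge\mathbb E|\varphi(P)|^2\ge m^2/4$. Hence $\Lambda\ge1/(8\delta)$, which completes the proof of Theorem 3.1. ∎

## 4 Geometric Aggregation in MPC

**Theorem 4.1.** *There is a randomized MPC algorithm with the following guarantees. Suppose that*

- *the input is $r>0$, $\Gamma\ge1$, and a multiset $P\subset\mathbb R^d$ of $n$ points, held by machines with local memory $s\ge\operatorname{poly}(d\log n)$; and*
- *the machines have access to a composable function $f$ whose values fit in a word.*

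*Let $L^*:=\log(2+\min\{\Gamma,\log_s n\})$. The algorithm takes $O(\log_s n)$ rounds and total space $n^{1+O(L^*/\Gamma^2)}\operatorname{poly}(d\log n)$. With high probability, it computes $f(A_P(p,r))$ for all $p\in P$, for sets that satisfy (1). These sets do not depend on $f$, and $q\in A_P(p,r)$ if and only if $p\in A_P(q,r)$.*

**Proof plan for Theorem 4.1.** Section 4.1 finds a small superset of $E_\varphi(P,r)$ for any regular hash. Section 4.2 implements this in MPC and aggregates along the pairs found.

### 4.1 Listing the Pairs of Cells

Fix a $K$-regular distribution, a radius $r\le2^{-9}$, and a size threshold $s_0\ge1$. Set
$$\kappa:=\ln K+2^{13}dr^2,\qquad L:=\min\{i\ge1:\ 4^{-i}\ln n\le\kappa+\ln s_0\},\qquad T:=\lceil c\,e^{\kappa L}\ln n\rceil,$$
where $c$ is a sufficiently large constant.

> **Algorithm 1** (Listing pairs of cells)
>
> 1. Draw a $K$-regular hash $\varphi$.
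> 2. Repeat $T$ times independently: draw independent $K$-regular hashes $g_1,\dots,g_L$. For $i=1,\dots,L$, the *level-$i$ buckets* are the classes of $P$ under $p\mapsto(g_1(64p),\dots,g_i(64p))$.
> 3. For each bucket $X$, let $\ell_X$ be the largest distance from its first point to any of its points.
>    - **(R1)** If $e^{128d\ell_X^2}\le2Le^{6\kappa}|X|^4$, emit all pairs in $\varphi(X)\times\varphi(X)$.
>    - **(R2)** If $|X|<s_0$, emit all pairs in $E_\varphi(X,r)$.
> 4. Return the set $E$ of distinct emitted pairs.

The buckets, and the rules that apply to them, do not depend on $\varphi$.

**Lemma 4.2** (Output size). *For every outcome of Step 2, the expected number of emitted pairs, summed over all buckets, is at most $3L^2Te^{2\kappa}n$.*

*Proof.* By (H2), rule (R1) emits in expectation at most
$$K|X|^{1/2}\big(2Le^{6\kappa}|X|^4\big)^{1/8}\le2Le^{2\kappa}|X|$$
pairs from $X$. By Lemma 3.5, rule (R2) emits in expectation at most $e^\kappa|X|$ pairs. The bucket sizes sum to $LTn$. ∎

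**Lemma 4.3** (Completeness). *With high probability over Step 2, every $p,q\in P$ at distance at most $r$ share a bucket to which (R1) or (R2) applies. In that case $E\supseteq E_\varphi(P,r)$, for every choice of $\varphi$.*

*Proof.* Fix $p,q$ and one repetition. Since $64r\le1/8$, property (H3) gives $g_i(64p)=g_i(64q)$ with probability at least $e^{-\kappa}$. Condition on this event for all $i\le L$, which has probability at least $e^{-\kappa L}$. The maps $g_i$ remain independent. By (H3), each $x\in P$ now satisfies
$$\Pr[g_i(64x)=g_i(64p)]\le e^\kappa\cdot Ke^{-512d\|x-p\|^2}\le e^{2\kappa}e^{-512d\|x-p\|^2}.\tag{3}$$

Let $X_0:=P$, and let $X_i$ be the level-$i$ bucket containing $p$ and $q$. Call $x\in X_{i-1}$ *far at level $i$* if
$$e^{512d\|x-p\|^2}>2Le^{2\kappa}|X_{i-1}|.$$
Given $g_1,\dots,g_{i-1}$, inequality (3) and a union bound show that some such point enters $X_i$ with probability at most $1/(2L)$. So with probability at least $1/2$ this happens at no level. Since $\ell_{X_i}\le2\max_{x\in X_i}\|x-p\|$, we then have
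$$e^{128d\ell_{X_i}^2}\le2Le^{2\kappa}|X_{i-1}|\qquad\text{for }i=1,\dots,L.\tag{4}$$

Suppose (R1) applies to none of $X_1,\dots,X_L$. Comparing its test with (4) gives $\ln|X_i|<\frac14\ln|X_{i-1}|-\kappa$ for all $i$. Therefore
$$\ln|X_L|<4^{-L}\ln n-\kappa\le\ln s_0,$$
and (R2) applies to $X_L$.

Each repetition thus succeeds for $p,q$ with probability at least $e^{-\kappa L}/2$. The probability that all $T$ repetitions fail for some pair is at most $n^{2-c/2}$. ∎

Let $P_v:=P\cap\varphi^{-1}(v)$, and define
$$A_P(p,r):=\bigcup_{v:\ (\varphi(p),v)\in E}P_v.\tag{5}$$
This union is disjoint, and the relation $q\in A_P(p,r)$ is symmetric because $E$ is. Under the event of Lemma 4.3,
$$B_P(p,r)\subseteq A_P(p,r)\subseteq B_P(p,5).\tag{6}$$
For the second inclusion, let $q\in A_P(p,r)$. Some bucket contains points $x,y$ with $\varphi(x)=\varphi(p)$ and $\varphi(y)=\varphi(q)$. By (H1), $\|p-q\|\le2+2/64+2$.

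### 4.2 MPC Implementation: Proof of Theorem 4.1

One machine samples and broadcasts the matrix of Fact 2.2. We keep the original points for evaluating $f$, and otherwise work in dimension $d=\Theta(\log n)$. Rescale so that $r=2^{-9}/\Gamma$. Then (6) implies (1) for the original points. Run Algorithm 1 with ball carving and $s_0=\lceil s^{1/3}\rceil$.

**Storing the hashes.** We evaluate hashes $\operatorname{poly}(n)$ times in total, as verified below. With high probability, every evaluated point is covered within $J=O(\log n)$ batches.

For $\delta\le1/d$, a given point lies within distance $\delta$ of the boundary of a ball in these batches with probability $O(Jd\delta)$. Take $\delta=1/\operatorname{poly}(n)$ small enough for a union bound. Since $\log N=O(d\log d)$, rounding each batch's vectors $a,b$ to $\operatorname{polylog}n$ bits moves every center by less than $\delta$. With high probability, the rounding therefore changes no evaluation. A hash can thus be stored, broadcast, and evaluated by scanning its grids, all in $\operatorname{polylog}n$ space.

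**Forming the buckets.** Make $T$ copies of $P$, and broadcast to each copy its own $g_1,\dots,g_L$. Using Fact 2.3, sort the points into buckets and compute $|X|$ and $\ell_X$ for every bucket $X$.

**Emitting the pairs.** We count the pairs before creating them. For (R1), sort each bucket by $\varphi$ and number its distinct values. For (R2), the bucket and its at most $s_0^2$ pairs fit in one machine, which counts them directly. Do this for $O(\log n)$ independent choices of $\varphi$, and keep the choice with the smallest total. By Markov's inequality, with high probability this total is at most twice the bound in Lemma 4.2. Otherwise the algorithm aborts.

Prefix sums now reserve one slot for every emitted pair. For (R1), slot $(X,i,j)$ fetches the $i$-th and $j$-th values of $\varphi(X)$ by sorting and broadcasting. For (R2), the slots of a bucket are placed on one machine and filled locally. One more sort removes duplicates and yields $E$.

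**Aggregating.** Compute $f(P_v)$ for every occupied cell $v$, and attach it to all pairs $(u,v)\in E$. Combine the attached values for each $u$, and broadcast the result to the points of $P_u$. Because (5) is a disjoint union, each $p$ receives $f(A_P(p,r))$.

**Round complexity and total space.** Here $\kappa=12\ln2+\Theta(\log n/\Gamma^2)$ and $\ln s_0=\Theta(\log s)$. Hence $L=O(L^*)$, and also $L=O(\log\log n)$. It follows that
$$L^2Te^{2\kappa}\le n^{O(L^*/\Gamma^2)}\operatorname{polylog}n,$$
which gives the claimed total space. Since $L^*/\Gamma^2=O(1)$, the numbers of records and hash evaluations are polynomial in $n$. The algorithm has $O(1)$ stages, each using Fact 2.3, so it takes $O(\log_s n)$ rounds. ∎

## 5 Further Consequences

### 5.1 Sequential Aggregation

Section 4 uses the unrestricted local computation of the MPC model, both to evaluate hashes and in rule (R2). Both uses can be avoided.

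**Theorem 5.1.** *On a real RAM where evaluating $f$ on a point and merging two values take unit time, geometric aggregation can be solved with high probability in time*
$$O(dn\log n)+n^{1+O(\log(2\Gamma)/\Gamma^2)+o(1)}.$$

*Proof.* Reduce the dimension to $d=t^2$ with $t=\Theta(\sqrt{\log n})$. Let $U$ be a uniformly random orthogonal matrix. Split $\sqrt t\,Ux$ into $t$ blocks $x^1,\dots,x^t\in\mathbb R^t$. Set $\varphi(x):=(\varphi_1(x^1),\dots,\varphi_t(x^t))$, for independent ball carvings $\varphi_j$ of $\mathbb R^t$. Note that
$$t\sum_j\|x^j-y^j\|^2=d\,\|x-y\|^2.\tag{7}$$

We claim that $\varphi$ is $2^{12t}$-regular. Property (H1) follows from (7). For (H2), fix $U$ and let $X\subset B(o,\ell)$. Apply Lemma 3.4 to $\varphi_t,\dots,\varphi_1$ in turn, each time conditioning on the earlier carvings and taking them as $\psi$. By (7), the weights accumulate to $e^{32d\|x-o\|^2}$. Hence $\mathbb ES_\varphi(1)^2\le2^{12t}|X|^{1/2}e^{16d\ell^2}$.

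For (H3), let $\|x-y\|=\ell$. Lemma 3.3 and (7) give the upper bound $4^te^{-d\ell^2/8}$. The random-projection tail bound [DG03, Lemma 2.2] gives
$$\Pr[\|x^j-y^j\|>2\ell]\le e^{t(\ln4-3)/2}\le1/(2t).$$
So if $\ell\le1/8$, all block distances are at most $1/4$ with probability at least $1/2$. Lemma 3.3 then gives the lower bound $\frac12\,32^{-t}e^{-2d\ell^2}$, proving the claim.

With high probability, each evaluation of $\varphi$ takes time $t^{O(t)}\operatorname{polylog}n=n^{o(1)}$. Run the algorithm of Section 4 with this hash and $s_0=1$, so that (R2) never applies. Then $L=O(\min\{\log(2\Gamma),\log\log n\})$, and
$$e^{\kappa L}=2^{12tL}n^{O(L/\Gamma^2)}=n^{O(\log(2\Gamma)/\Gamma^2)+o(1)}.$$
The remaining work is sorting and scanning the records. ∎

### 5.2 Pair Decompositions

Carvings at different scales can be nested, which lets us treat all radii together. Recall that the aspect ratio of a set is the ratio of its largest to its smallest distance. A family of sets is *laminar* if any two are disjoint or nested.

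**Theorem 5.2.** *Let $P$ be a set of $n$ points in Euclidean space with aspect ratio $\Delta$, and let $\Gamma\ge1$. The ordered pairs of distinct points of $P$ can be partitioned into*
$$n^{1+O(1/\Gamma^2)}\operatorname{polylog}(n)\log(2\Delta)$$
*products $V\times V'$, each satisfying $\operatorname{diam}(V\cup V')\le O(\Gamma)\operatorname{dist}(V,V')$. All the sets $V,V'$ belong to one laminar family.*

*Proof.* We may assume that $\Gamma\le\sqrt{\log_2n}$, that $d=O(\log n)$, and that the smallest distance is $5$. Let $k:=\lceil2\log_2\Gamma\rceil+1$. For $j\ge0$, let $\varphi_j$ be independent carvings, scaled to have radius $2^j$.

*The hierarchy.* We define labels $\lambda_j:=\varphi_j\circ\pi_j$ recursively. The *level-$i$ clusters* are the classes of $P$ under $\psi_i:=(\lambda_i,\dots,\lambda_{i+k})$. For $j\le k$, set $\pi_j(p):=p$. For $j>k$, let $\pi_j(p)$ be the first point in the level-$(j-k-1)$ cluster of $p$. Thus $\pi_j$ depends only on $\varphi_0,\dots,\varphi_{j-1}$.

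The label $\lambda_{i+k+1}$ is constant on level-$i$ clusters, so the levels are nested. By induction on $i$, we have $\|\pi_i(p)-p\|\le2^{i+1-k}$, and level-$i$ clusters have diameter at most $2^{i+2}$. In particular, level $0$ consists of singletons.

*Adjacent clusters.* Let $X\subseteq P$ lie in a ball of radius $2^i\ell$. Then $\pi_j(X)$ lies in a ball of radius $2^j\ell_j$, where $\ell_j:=2^{i-j}\ell+2^{1-k}$. These radii satisfy $\sum_{j=i}^{i+k}\ell_j^2\le3\ell^2+4/\Gamma^2$. Apply Lemma 3.4 to $\varphi_{i+k},\dots,\varphi_i$ in turn, conditioning on the earlier carvings. This gives
$$\mathbb E|\psi_i(X)|^2\le2^{12(k+1)}e^{64d/\Gamma^2}\,|X|^{1/2}e^{48d\ell^2},$$
which is (H2) with unit of length $2^i/\sqrt3$.

Call two level-$i$ clusters, possibly equal, *adjacent* if their distance is at most $r_i:=2^i/\Gamma$. By Lemma 3.5, each level has in expectation at most $M=n^{1+O(1/\Gamma^2)}\operatorname{polylog}n$ adjacent pairs. Choose $I=O(\log(2\Gamma\Delta))$ with $r_I\ge\operatorname{diam}P$. Fix an outcome with at most $(I+1)M$ adjacent pairs in levels $0,\dots,I$.

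*The decomposition.* For distinct $p,q$, there is a unique $i\in\{1,\dots,I\}$ such that their clusters are adjacent at level $i$ but not at level $i-1$.

For each ordered adjacent pair $(C,C')$ at a level $i\ge1$, form the matrix indexed by the children of $C$ and of $C'$. Order the children of each cluster in a fixed way, and pad the matrix to side $2^{\lceil\log_2n\rceil}$. Mark the adjacent pairs of children. If there are $m$ marks, the unmarked entries split into at most $1+3m\lceil\log_2n\rceil$ maximal dyadic squares.

Each square that does not consist only of padding gives a product $V\times V'$ with
$$\operatorname{dist}(V,V')>r_{i-1},\qquad\operatorname{diam}(V\cup V')\le2^{i+3}+r_i\le18\,\Gamma r_{i-1}.$$
These products partition the ordered pairs of distinct points, and there are $O(IM\log n)$ of them. Their sides are unions of dyadic intervals of siblings, so they form a laminar family. ∎
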